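# Two-Stage Robust Optimization with Fixed Recourse via a Single Elimination Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhen, den Hertog, and Sim (2018) show that Fourier–Motzkin elimination (FME) preserves the feasible first-stage decisions of a two-stage robust linear problem with fixed recourse. We prove this theorem with one explicit decision rule, without their boundedness assumption and without case distinctions. The proof works in every vector space of rules that contains the affine functions and is closed under maxima. It therefore yields both the static reformulation and the sufficiency of piecewise affine rules. We also show that, after a triangular change of the adjustable variables that depends only on the recourse matrix, all components of the rule can be taken convex and piecewise affine. The simplification of the elimination theorem is modest: when the eliminated variable is known to have a lower bound, we do not improve on the classical argument.

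**Keywords:** Fourier–Motzkin elimination • adjustable robust optimization • piecewise affine decision rules • vector lattices

## 1. Introduction

In adjustable robust optimization (ARO), introduced by Ben-Tal et al. (2004), some decisions are taken after the uncertain parameters have been observed. These decisions are functions of the parameters, called decision rules. Zhen et al. (2018) show that, under fixed recourse, they can be removed one at a time by the method of Fourier (1826) and Motzkin (1936). Their main result, Theorem 1, states that each such step is exact. From it they derive a static reformulation, a hierarchy of approximations (their Theorem 2), and the optimality of piecewise affine rules with one convex or concave component (their Theorem 3).

Their proof follows Bertsimas and Tsitsiklis (1997). It assumes that the eliminated variable is bounded and takes a convex combination of the largest lower bound and the smallest upper bound. Without that assumption, the standard proof distinguishes cases according to which kinds of bounds are present; see Khanna (2026, Lemma 1) for a recent account. Piecewise affine optimal rules were obtained earlier by Bemporad et al. (2003) for polyhedral right-hand-side uncertainty. Bertsimas et al. (2022) construct Pareto optimal ones, both by FME and from basic solutions.

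In this paper, we fix a single choice for the eliminated variable, namely its feasible value closest to zero. The ingredients are classical. Inserting an element between finitely many lower and upper bounds is the interpolation property associated with Riesz (1940). Clipping a value to the bounds produced by FME is also known, and Stoian et al. (2024) use it to enforce linear constraints in neural networks.

The paper makes three contributions, all for two-stage linear problems with fixed recourse and an arbitrary uncertainty set.

1. We prove the elimination theorem with one formula, no cases, and no boundedness assumption.
2. We obtain the static reformulation and Theorems 2 and 3 of Zhen et al. (2018) from that one statement, applied to two spaces of rules.
3. We strengthen their Theorem 3 from one convex or concave component to convexity of all components, after a triangular change of variables.

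Section 2 proves the elimination theorem, and Section 3 treats decision rules. Section 4 states what is and is not simpler than in existing proofs. Section 5 concludes. None of the proofs relies on a cited result.

**Notations.** We write $[N]=\{1,\dots,N\}$, with $[0]=\varnothing$, and a prime denotes transposition. The vector $\mathbf y_{\setminus\mathcal S}$ consists of the components of $\mathbf y$ with indices outside $\mathcal S$. The symbol $\mathcal R$ stands for the measurable functions $\mathbb R^I\to\mathbb R$ that are bounded on compact sets. Maxima and minima of functions are pointwise.

## 2. Two-Stage Robust Optimization via a Single Formula

Let $X\subseteq\mathbb R^{N_1}$ and $\mathcal W\subseteq\mathbb R^I$ be arbitrary sets. Let $\mathbf A(\mathbf z)\in\mathbb R^{M\times N_1}$ and $\mathbf d(\mathbf z)\in\mathbb R^M$ be affine in $\mathbf z$, and let the recourse matrix $\mathbf B\in\mathbb R^{M\times N_2}$ be constant. The problem is

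$$\min_{\mathbf x\in\mathcal X}\ \mathbf c'\mathbf x, \tag{1}$$

where $\mathcal X$ consists of those $\mathbf x\in X$ for which some rules $y_1,\dots,y_{N_2}\in\mathcal R$ satisfy

$$\mathbf A(\mathbf z)\mathbf x+\mathbf B\mathbf y(\mathbf z)\ge\mathbf d(\mathbf z),\qquad\forall\,\mathbf z\in\mathcal W. \tag{2}$$

The elimination step of Zhen et al. (2018) is the following.

**Algorithm 1** (Elimination of $y_l$).

1. For each row $r$ with $b_{rl}\ne0$, form the function
$$\frac1{b_{rl}}\Big(d_r(\mathbf z)-\sum_{k\in[N_1]}a_{rk}(\mathbf z)x_k-\sum_{k\ne l}b_{rk}y_k(\mathbf z)\Big).$$
Call these functions $L_1,\dots,L_m$ for the rows with $b_{rl}>0$, and $U_1,\dots,U_n$ for the rows with $b_{rl}<0$. Either list may be empty. The rows containing $y_l$ then read
$$L_i\le y_l\quad(i\in[m]),\qquad y_l\le U_j\quad(j\in[n])\qquad\text{on }\mathcal W. \tag{3}$$

2. Keep the rows with $b_{rl}=0$, and replace (3) by
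$$L_i\le U_j\quad(i\in[m],\ j\in[n])\qquad\text{on }\mathcal W. \tag{4}$$

The output again has the form (2), with a recourse matrix determined by $\mathbf B$ and $l$, so the step can be repeated. We call the result of eliminating the variables in $\mathcal S\subseteq[N_2]$, in any fixed order, the *$\mathcal S$-reduced system*. Let $\mathcal X_{\setminus\mathcal S}$ be the set of $\mathbf x\in X$ for which this system has a solution with components in $\mathcal R$.

**Definition 1.** A *rule lattice* is a vector space of functions $\mathbb R^I\to\mathbb R$ that contains the affine functions and the maximum of any two of its members.

A rule lattice is also closed under minima, since $\min\{f,g\}=-\max\{-f,-g\}$. The space $\mathcal R$ is a rule lattice, because maxima preserve measurability and $|\max\{f,g\}|\le|f|+|g|$.

**Theorem 1.** *Let $\mathcal F$ be a rule lattice, $\mathbf x\in X$, $l\in[N_2]$, and $y_k\in\mathcal F$ for $k\ne l$. These satisfy the $\{l\}$-reduced system if and only if some $y_l\in\mathcal F$ completes them to a solution of (2). In particular, $\mathcal X=\mathcal X_{\setminus\{l\}}$.*

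**Proof.** The rows without $y_l$ are common to both systems, and (3) implies (4) by transitivity. Conversely, assume (4) and set

$$\boxed{\,y_l=\max\big\{L_1,\dots,L_m,\ \min\{0,U_1,\dots,U_n\}\big\}.\,} \tag{5}$$

The functions $0$, $L_i$, and $U_j$ lie in $\mathcal F$, so $y_l\in\mathcal F$. Each $L_i$ is an entry of the maximum, so $y_l\ge L_i$. On $\mathcal W$, every entry of the maximum is at most each $U_j$, so $y_l\le U_j$. Taking $\mathcal F=\mathcal R$ gives the last claim. □

The entry $0$ keeps both the minimum and the maximum in (5) nonempty. This is why $m=0$ and $n=0$ need no separate treatment.

Applying Theorem 1 once for each eliminated variable gives the following.

**Corollary 1.** *Let $\mathcal F$ be a rule lattice, $\mathbf x\in X$, and $\mathcal S\subseteq[N_2]$. Rules $\mathbf y_{\setminus\mathcal S}$ in $\mathcal F$ satisfy the $\mathcal S$-reduced system if and only if they extend to a solution of (2) with all components in $\mathcal F$. In particular, $\mathcal X=\mathcal X_{\setminus[N_2]}$, so (1) is equivalent to a static robust problem.*

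**Example 1** (Affine Rules Do Not Suffice). This instance is of a standard type; compare Leclère (2026, Example 1). Let $\mathcal W=\{\mathbf z\in\mathbb R^2:|z_1|+|z_2|\le1\}$, and consider

$$y\ge z_1,\qquad y\ge-z_1,\qquad y\le1-z_2,\qquad y\le1+z_2.$$

Condition (4) holds, and (5) gives $y=|z_1|$. Every feasible rule equals $1$ at $(\pm1,0)$ and $0$ at $(0,\pm1)$. An affine one would therefore equal both $1$ and $0$ at the origin. Hence closure under maxima cannot simply be dropped from Definition 1. □

In computations, the variables that remain are restricted to a class $\mathcal G\subseteq\mathcal R$, such as the affine functions. Let $\hat{\mathcal X}_{\setminus\mathcal S}$ be the set of $\mathbf x\in X$ for which the $\mathcal S$-reduced system has a solution with components in $\mathcal G$. The hierarchy of Zhen et al. (2018) now follows by their reasoning.

**Theorem 2.** *For every $\mathcal G\subseteq\mathcal R$ and all $\mathcal S_1\subseteq\mathcal S_2\subseteq[N_2]$, we have $\hat{\mathcal X}_{\setminus\varnothing}\subseteq\hat{\mathcal X}_{\setminus\mathcal S_1}\subseteq\hat{\mathcal X}_{\setminus\mathcal S_2}\subseteq\mathcal X$.*

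**Proof.** By Corollary 1, a point $\mathbf x\in X$ lies in $\hat{\mathcal X}_{\setminus\mathcal S}$ exactly when (2) has a solution in $\mathcal R$ with $y_k\in\mathcal G$ for all $k\notin\mathcal S$. The restriction to $\mathcal G$ weakens as $\mathcal S$ grows, and it is void for $\mathcal S=[N_2]$. □

## 3. Optimality of Decision Rules: A Lattice Perspective

The objective of (1) involves only $\mathbf x$, so any rule that is feasible for an optimal $\mathbf x$ is an optimal decision rule. We state the results for every $\mathbf x\in\mathcal X$.

### 3.1. Piecewise Affine Rules

Call a function *max-affine* if it is the maximum of a nonempty finite family of affine functions. Such functions are convex. They are closed under maxima and nonnegative multiples, and also under sums, because

$$\max_i f_i+\max_j g_j=\max_{i,j}(f_i+g_j).$$

The differences of max-affine functions therefore form a vector space $\mathcal P\subseteq\mathcal R$. Each member of $\mathcal P$ is continuous, and is affine on each of finitely many polyhedra that cover $\mathbb R^I$. The familiar identity

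$$\max\{p_1-q_1,\ p_2-q_2\}=\max\{p_1+q_2,\ p_2+q_1\}-(q_1+q_2)$$

shows that $\mathcal P$ is a rule lattice.

The fully reduced system contains no rules, so it is the same for $\mathcal R$ and for $\mathcal P$. By Corollary 1, system (2) is thus solvable in $\mathcal R$ if and only if it is solvable in $\mathcal P$. Stopping one elimination earlier gives Theorem 3 of Zhen et al. (2018).

**Theorem 3.** *For every $\mathbf x\in\mathcal X$ and $l\in[N_2]$, system (2) has a solution with all components in $\mathcal P$ and with $y_l$ convex or concave.*

**Proof.** Eliminate every variable except $y_l$. Its bounds $L_i$ and $U_j$ are now affine, and they satisfy (4) because $\mathbf x\in\mathcal X$. Each of $\max_iL_i$ and $\min_jU_j$ solves the reduced system whenever its list is nonempty, and $0$ solves it if both lists are empty. Corollary 1 with $\mathcal F=\mathcal P$ supplies the other components. □

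If $m=0$, we may subtract any positive constant from $y_l$ and still extend it to a solution of (2). If $n=0$, we may add any such constant. Hence, when $\mathcal W\ne\varnothing$ and the feasible values of $y_l$ are bounded, both lists are nonempty, and either convexity or concavity can be prescribed.

### 3.2. Convex Rules After a Change of Variables

Theorem 3 controls the curvature of one component. A suitable basis gives control of all of them.

**Theorem 4.** *For every recourse matrix $\mathbf B$ there is a lower triangular matrix $\mathbf C$, with diagonal entries $\pm1$, that has the following property. For all $\mathbf A,\mathbf d,X,\mathcal W$ as in Section 2 and every $\mathbf x\in\mathcal X$, system (2) has a solution $\mathbf y$ for which every component of $\mathbf C\mathbf y$ is max-affine.*

**Proof.** We use induction on $N=N_2$. There is nothing to prove for $N=0$.

For $N\ge1$, replace $y_N$ by $-y_N$ if necessary, so that the last column of $\mathbf B$ is zero or has a positive entry. This substitution depends only on $\mathbf B$, and undoing it changes only the sign of the last diagonal entry of $\mathbf C$.

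Eliminate $y_N$. By Theorem 1 and the induction hypothesis, the reduced system has a solution $\bar{\mathbf y}$ for which $\mathbf u=\bar{\mathbf C}\bar{\mathbf y}$ has max-affine components. Here $\bar{\mathbf C}$ has the required form and depends only on $\mathbf B$. If the last column of $\mathbf B$ is zero, take $y_N=0$ and $\mathbf C=\operatorname{diag}(\bar{\mathbf C},1)$.

Otherwise $m\ge1$, and by (4) the rule $y_N=\max_iL_i$ completes $\bar{\mathbf y}$ to a solution. Substituting $\bar{\mathbf y}=\bar{\mathbf C}^{-1}\mathbf u$ gives $L_i=\alpha_i+\mathbf h_i'\mathbf u$, where $\alpha_i$ is affine in $\mathbf z$ and the vector $\mathbf h_i$ depends only on $\mathbf B$. Let $\mathbf h$ be the componentwise minimum of $\mathbf h_1,\dots,\mathbf h_m$. Then

$$y_N-\mathbf h'\mathbf u=\max_{i\in[m]}\big\{\alpha_i+(\mathbf h_i-\mathbf h)'\mathbf u\big\}$$

is max-affine, because $\mathbf h_i-\mathbf h\ge\mathbf 0$. We may therefore take

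$$\mathbf C=\begin{pmatrix}\bar{\mathbf C}&\mathbf 0\\-\mathbf h'\bar{\mathbf C}&1\end{pmatrix}.\qquad\square$$

Theorem 4 contains Theorem 3. Indeed, number $y_l$ first and put $\mathbf u=\mathbf C\mathbf y$. Then $y_l=\pm u_1$, and all components of $\mathbf y=\mathbf C^{-1}\mathbf u$ lie in $\mathcal P$.

**Example 2** (A Change of Variables Can Be Necessary). In Example 1, rename $y$ as $y_1$ and add the constraint $y_1+y_2=0$, written as two inequalities. If both rules were convex, then $y_1$ would be affine, which is infeasible. The construction above gives $y_1=|z_1|$ and $y_2=-|z_1|$, with $\mathbf C\mathbf y=(y_1,\ y_1+y_2)'=(|z_1|,\ 0)'$. □

Bertsimas and Georghiou (2015) represent each continuous decision by a difference of two max-affine functions. In the present two-stage setting, Theorem 4 shows that one max-affine function per variable suffices, in a basis determined by $\mathbf B$. The number of pieces may be very large.

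We do not know of an earlier statement of Theorem 4. It is related to the theory of polyhedra with a least element (Cottle and Veinott 1972). It is also related to work on cost vectors that have the same optimal solutions for every right-hand side (Sturmfels and Thomas 1997).

## 4. Comparison with Existing Proofs

Table 1 compares three proofs of the nontrivial direction of the elimination theorem.

**Table 1.** Recovering the Eliminated Variable

| | Zhen et al. (2018) | Standard proof, as in Khanna (2026) | Theorem 1 |
|---|---|---|---|
| Assumption on $y_l$ | Bounded | None | None |
| Number of cases | One | Four | One |
| Choice of $y_l$ | Convex combination of two envelopes | Any point of an interval, ray, or line | Formula (5) |
| Unknowns | Rules in $\mathcal R$ | Real numbers | Rules in any rule lattice |

The unrestricted statement is the one needed in applications. In the lot-sizing example of Zhen et al. (2018), for instance, the eliminated variables $y_{ii}$ have no upper bound. The four standard cases can be merged by allowing infinite endpoints, but an ARO proof must then still select a finite, measurable, locally bounded rule. Formula (5) makes that selection and proves feasibility in the same step. It also removes the need for a second pass through the eliminations to track the shape of the rules, since the induction in Corollary 1 serves both $\mathcal R$ and $\mathcal P$.

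The gain has a clear limit. If a lower bound is known to exist, the classical choice $y_l=\max_iL_i$ is already as simple as (5), and we have not found a simpler proof for that case. Our proof streamlines Fourier's argument and rests on the same idea.

That idea is inherent in the extension statement of Theorem 1. For the system $y_i\le y_l\le y_{m+j}$, with $i\in[m]$, $j\in[n]$, and $l=m+n+1$, the statement says exactly that a member of $\mathcal F$ can be inserted between compatible lower and upper bounds from $\mathcal F$. The proof consists only of this insertion.

## 5. Conclusions

For two-stage robust linear problems with fixed recourse, one max–min formula proves that FME is exact, with no assumption of boundedness and no cases. The same statement gives the static reformulation, the approximation hierarchy, and the sufficiency of piecewise affine rules. A short further induction makes all components convex in a basis determined by the recourse matrix.

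We have not addressed multistage problems or computation. A natural next question is whether max-affine rules with few pieces, written in the basis of Theorem 4, give useful approximations.
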